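\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcoth}{arcoth}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\reof}{E^{\mathrm G}_{F,2}}
\newcommand{\eqt}[1]{\overset{#1}{=}}
\newcommand{\leqt}[1]{\overset{#1}{\leq}}

\begin{document}

\title{The value of a non-Gaussian mode in key distillation from Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
From a pure Gaussian state, Gaussian operations distil secret key at the R\'enyi-$2$ entropy of entanglement, while general operations reach the von Neumann entropy. We ask how many modes must be treated in a non-Gaussian way to close this gap. Our main setting is an interactive Gaussian protocol followed by arbitrary processing of a limited number of modes. In this setting we prove that, for every Gaussian state, the key exceeds the R\'enyi-$2$ Gaussian entanglement of formation $\reof$ by at most $\log_2(e/2)\approx 0.44$ bits per such mode, whatever its energy. The constant is optimal. For pure Gaussian states with non-Gaussian processing on one side, we find the key rate exactly as a function of the number of modes. It beats time sharing, because one public message can concentrate the secret correlations of many copies on a few modes. With non-Gaussian processing on both sides, a pure state yields its von Neumann entropy if and only if the two budgets add up to at least one mode per entangled pair. We also treat non-Gaussian operations interleaved with Gaussian ones: if they involve $o(n)$ modes and $O(n)$ photons for $n$ copies of a Gaussian state, the rate stays at most $\reof$. Finally, we determine the one-sided trade-off for lossy two-mode squeezed states to leading order in the limit of weak squeezing.
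\end{abstract}

\maketitle

\section{Introduction}

Two parties who share entanglement can turn it into a secret key by local operations and public discussion~\cite{Ekert,DW}. In continuous variable (CV) optics, the states and operations that are easiest to realise are the Gaussian ones~\cite{Weedbrook}. Gaussian operations cannot distil entanglement from Gaussian states~\cite{nogo}, but they can distil key~\cite{GG,Navascues}.

Lami, Mi\v{s}ta and Adesso showed that they do so at a reduced rate~\cite{LMA}. They proved that the key obtainable with Gaussian operations and arbitrary classical processing is at most the R\'enyi-$2$ Gaussian entanglement of formation $\reof$ when communication is one-way, and at most $2\reof$ in general. They conjectured that the factor $2$ can be dropped. For pure states their one-way bound is tight and equals the R\'enyi-$2$ entropy of entanglement, whereas unrestricted operations give the von Neumann entropy. At weak squeezing the ratio of the two is unbounded.

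This compares a laboratory with no non-Gaussian equipment to one with an unlimited supply. In this paper we study the laboratories in between. Suppose that Alice and Bob hold $n$ copies of a Gaussian state, and that after any amount of Gaussian processing and discussion they may feed $f_An$ and $f_Bn$ modes, respectively, into universal quantum processors. How much key can they obtain? One might guess that a few modes are enough, since a mode has infinite dimension. One might also guess that time sharing is optimal, since Gaussian operations cannot concentrate entanglement. Both guesses are wrong.

After fixing notation (Section~\ref{sec:basics}) and defining the protocols (Section~\ref{sec:protocols}), we prove three results on this question in Section~\ref{sec:main}. First, for every Gaussian state the key rate is at most $\reof+(f_A+f_B)\log_2(e/2)$, and the constant cannot be lowered (Theorem~\ref{thm:universal}). The case $f_A=f_B=0$ is the inequality conjectured in Ref.~\cite{LMA}. Secondly, for pure Gaussian states and $f_A=0$ we compute the rate exactly (Theorem~\ref{thm:exact}). For a two-mode squeezed vacuum with local symplectic eigenvalue $\nu$, and $f_B=f\leq1$, it is
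\begin{equation}
k(\nu,f)=\max\big\{(1-f)\log_2 a+f\,s(b):\ a,b\geq1,\ (1-f)a+fb=\nu\big\},
\label{k}
\end{equation}
where $\log_2 a$ and $s(b)$ are the R\'enyi-$2$ and the von Neumann entropies of thermal modes with symplectic eigenvalues $a$ and $b$. Thus the parties can act as if they were free to move the photons of the source between the two kinds of detector. Thirdly, a pure Gaussian state made of $d$ entangled pairs of modes yields its von Neumann entropy if and only if $f_A+f_B\geq d$ (Theorem~\ref{thm:threshold}).

In these three results the non-Gaussian processors act last. In Section~\ref{sec:interleaved} we allow non-Gaussian operations at any time, and prove a bound that also depends on their energy (Theorem~\ref{thm:interleaved}). It covers photon subtraction, Kerr gates and non-Gaussian ancillae of finite energy. Section~\ref{sec:examples} applies the results to weakly squeezed states, with and without loss, and Section~\ref{sec:end} concludes.

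The earlier work known to us does not count non-Gaussian modes. Apart from Ref.~\cite{LMA}, limits on restricted receivers have been derived for classical communication, both for Gaussian receivers~\cite{TG,Lee} and for adaptive mode-by-mode detection~\cite{Rosati}. At the unrestricted end, the energy-constrained key capacity of the pure loss channel was recently determined~\cite{Pirandola}. Counting non-Gaussian gates is familiar from tomography~\cite{Mele}. Our protocol adapts the random rotations of multidimensional reconciliation~\cite{Leverrier}, applying them to quantum modes instead of classical data. Gathering the energy of a codeword in a few modes is also the idea behind Guha's receiver~\cite{Guha}. Our converses rest on a new family of monotones for interactive protocols. They extend Maurer's argument~\cite{Maurer}, and use the uncertainty principle in the manner of Hall~\cite{Hall} and Reid~\cite{Reid}.

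\section{Continuous variable basics}\label{sec:basics}

\subsection{Covariance matrices and entropies}

We write $\log=\log_2$. The quadratures $r=(x_1,\dots,x_m,p_1,\dots,p_m)^\intercal$ of $m$ modes obey $[r,r^\intercal]=i\Omega$. A state with finite second moments has a quantum covariance matrix (QCM) $V\geq i\Omega$, normalised so that $c^\intercal r$ has variance $c^\intercal Vc/2$. Its symplectic eigenvalues are $\nu_j(V)\geq1$. The Gaussian state with QCM $V$ and mean $z$ is denoted by $\rho[V,z]$. For a function $F$ on $[1,\infty)$ we set $F(V)=\sum_jF(\nu_j(V))$. The main examples are
\begin{equation}
M(\nu)=\log\nu,\qquad s(\nu)=g\Big(\frac{\nu-1}{2}\Big),\qquad\text{where } g(N)=(N+1)\log(N+1)-N\log N .
\end{equation}
We use the following standard facts.
\begin{enumerate}
\item[(F1)] $M(V)=\frac12\log\det V$ and $s(V)$ are the R\'enyi-$2$ and the von Neumann entropy of $\rho[V,z]$. Every state $\rho$ with QCM $V$ has von Neumann entropy $S_1(\rho)\leq s(V)$~\cite{HSH}.
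\item[(F2)] Up to local Gaussian unitaries, a pure Gaussian state with QCM $\gamma_{AB}$ is a product of two-mode squeezed vacua and local vacua~\cite{BR}. In particular, $F(\gamma_A)=F(\gamma_B)$ whenever $F(1)=0$.
\item[(F3)] If a state with QCM $V$ is a mixture of states with QCMs $V_\omega$, then $\E V_\omega\leq V$.
\item[(F4)] For disjoint sets of modes $G$ and $H$, $|M(V_{GH})-M(V_H)|\leq M(V_G)$. This is Fischer's determinant inequality, applied to $V_{GH}$ and to a purification of it.
\end{enumerate}
We call $F$ \emph{admissible} if it is concave and non-decreasing, with $F(1)=0$.

\begin{lemma}\label{lem:concave}
If $F$ is admissible and $V_\omega$ is a random QCM with $\E V_\omega\leq V$, then $\E F(V_\omega)\leq F(V)$.
\end{lemma}

The proof is in Appendix~\ref{app:matrix}. We also need functions lying between $M$ and $s$. For $t,\theta\in[0,1)$ define
\begin{equation}
M_t(\nu)=\frac12\log\frac{\nu^2-t^2}{1-t^2},\qquad s_\theta(\nu)=\int_0^1M_{\min\{t,\theta\}}(\nu)\,dt .
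\end{equation}
They are admissible, $M_t$ is non-decreasing in $t$, and $M_0=s_0=M$. Comparing derivatives shows that $s=\int_0^1M_t\,dt$. Hence $s_\theta\leq s$, and
\begin{equation}
s(\nu)-s_\theta(\nu)=\mu_\theta-\frac12\int_\theta^1\log\frac{\nu^2-\theta^2}{\nu^2-t^2}\,dt,\qquad
\mu_\theta=\frac12\int_\theta^1\log\frac{1-\theta^2}{1-t^2}\,dt .
\label{gap}
\end{equation}
In particular, $s-M$ increases from $0$ to $\mu_0=\log(e/2)$.

\subsection{Homodyne measurements}

Consider a mode with quadratures $x,p$, and let $q$ list the quadratures of all other modes. For a QCM $V$, put
\begin{equation}
V'=V_{qq}-V_{qx}V_{xx}^{-1}V_{xq}.
\end{equation}
If $x$ is measured on a Gaussian state, the other modes are left with QCM $V'$ for every outcome. For a general state their QCM $V^{\rm new}$ depends on the outcome, and
\begin{equation}
\E V^{\rm new}\leq V' .
\label{regression}
\end{equation}
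Indeed, $c^\intercal q$ commutes with $x$, and its mean conditional variance is at most the error of its best linear estimate from $x$. The next lemma, proved in Appendix~\ref{app:matrix}, describes how the above functions change.

\begin{lemma}\label{lem:homodyne}
(i) For $t\in[0,1)$ we have $M_t(V)-M_t(V')=\frac12\log V_{xx}+\ell_t(V)$, where
\begin{equation}
\ell_t(V)=\frac12\log\frac{\min\{v^\dag(V+it\Omega)v:\ v\in\mathbb C^{2m},\ v_p=1\}}{1-t^2}.
\label{ell}
\end{equation}
The function $\ell_t$ is concave and monotone in $V$.
(ii) If $\Delta$ is non-decreasing and $\Delta(1)=0$, then $\Delta(V')\leq\Delta(V)$.
\end{lemma}

At $t=0$, the minimum in~\eqref{ell} is twice the smallest variance of a quadrature $\tilde p=p+\alpha x+c^\intercal q$. Since $[x,\tilde p]=i$, the differential entropies obey the uncertainty relation $h(x)+h(\tilde p)\geq\log(\pi e)$~\cite{BBM}. Gaussian variables maximise entropy at fixed variance, so every state with QCM $V$ satisfies
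\begin{equation}
-\ell_0(V)\ \leq\ h(x)-\tfrac12\log(\pi e)\ \leq\ \tfrac12\log V_{xx}.
\label{uncertainty}
\end{equation}

\subsection{Gaussian entanglement measures}

The R\'enyi-$2$ Gaussian entanglement of formation is~\cite{AGS}
\begin{equation}
\reof(V_{AB})=\inf\{M(\gamma_A):\ \gamma_{AB}\leq V_{AB},\ \gamma_{AB}\text{ a pure QCM}\}.
\end{equation}
For a pure QCM $\gamma$, let $\nu_1,\dots,\nu_d$ be the symplectic eigenvalues of $\gamma_A$ that exceed $1$. By (F2), $d$ is the number of entangled pairs. With $k$ as in~\eqref{k}, define for $f\geq0$
\begin{equation}
k_f(\gamma)=\max\Big\{\sum_{j=1}^dk(\nu_j,f_j):\ f_j\in[0,1],\ \sum_jf_j\leq f\Big\}.
\end{equation}
Then $k_0(\gamma)=M(\gamma_A)$, and $k_f(\gamma)=s(\gamma_A)$ for $f\geq d$.

The maximum in~\eqref{k} is easy to locate. Let $\nu>1$ and $0<f<1$. Along the constraint the objective is concave in $a$, and its derivative has the sign of $1/a-\arcoth b$. The maximiser is therefore given by
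\begin{equation}
a=1\quad\text{if }\nu\leq1-f+f\coth1,\qquad b=\coth(1/a)\quad\text{otherwise}.
\label{optimiser}
\end{equation}
In both cases $a<\nu<b$. Hence $k(\nu,f)$ is strictly larger than the time-sharing rate $(1-f)\log\nu+fs(\nu)$.

\section{Key distillation protocols with a non-Gaussian budget}\label{sec:protocols}

Alice and Bob hold $n$ copies of a state, and Eve holds a purification. At each time, $X$ and $Y$ denote the complete private records of Alice and Bob, and $C$ denotes the public transcript. A \emph{Gaussian move} by Alice is one of the following, chosen as a function of $XC$:
\begin{enumerate}
\item[(i)] appending a mode in the vacuum;
\item[(ii)] applying a Gaussian unitary to her modes;
\item[(iii)] adding fresh private randomness to $X$;
\item[(iv)] measuring the quadrature $x$ of one of her modes, which removes the mode, and adding the outcome to $X$;
\item[(v)] announcing a function of $XC$.
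\end{enumerate}
Bob's moves are analogous, and a protocol has finitely many moves. Every Gaussian measurement is a combination of (i)--(iv), and discarding a mode amounts to measuring it and ignoring the outcome. These moves therefore generate all the Gaussian protocols of Ref.~\cite{LMA}.

\subsection{Distillable secret key}

A rate $R$ is \emph{achievable} if the protocols output strings $S,S'$ of $\lceil Rn\rceil$ bits which, as $n\to\infty$, approach in trace distance a shared uniform key independent of Eve's system and of the transcript.

\begin{Def}\label{def:terminal}
$K_{f_A,f_B}(V)$ is the supremum of the rates achievable from the Gaussian state with QCM $V$ by protocols of the following form. The first stage consists of Gaussian moves. At its end, Alice has at most $f_An$ modes left and Bob at most $f_Bn$. The second stage consists of arbitrary local operations on these modes, on the records and on fresh ancillae, with public communication.

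$K^\to_f(V)$ is the corresponding supremum for the following one-way protocols. Alice makes an arbitrary measurement on all her modes and sends one message. Bob makes moves (i)--(iv), and then an arbitrary measurement on at most $fn$ modes.
\end{Def}

There is no restriction on energy, on the number of Gaussian ancillae, or on the amount of communication. The Gaussian secret key $K^{\rm G}_\leftrightarrow$ of Ref.~\cite{LMA} corresponds to $f_A=f_B=0$.

All converses start with a reduction taken from Ref.~\cite[Sections~III and IV]{LMA}. If $\gamma\leq V$ is a pure QCM, then $\rho[V,0]$ is a mixture of the states $\rho[\gamma,z]$, and Eve can obtain the values of $z$ by measuring her purification. We include these values in $C$ from the start; the protocol simply ignores them. Fano's inequality and the continuity of the conditional entropy then show that every achievable rate obeys
\begin{equation}
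R\leq\liminf_{n\to\infty}\tfrac1n I(S:S'|C),
\label{fano}
\end{equation}
where $C$ is the final transcript. The same holds for any input state if nothing is added to $C$.

\subsection{A family of monotones}

At any time there are three relevant descriptions of the unmeasured modes. Let $W$ be the QCM of $AB$ conditioned on $XYC$. Let $U_A$ be the QCM of $A$ conditioned on $XC$, and $U_B$ that of $B$ conditioned on $YC$. By (F3),
\begin{equation}
\E[W_A|XC]\leq U_A,\qquad\E[W_B|YC]\leq U_B .
\label{views}
\end{equation}
Given admissible functions $F_A,F_B$ and a function $\cE$ of bipartite QCMs, set
\begin{equation}
\Phi=I(X:Y|C)+\E\big[F_A(U_A)+F_B(U_B)-\cE(W)\big].
\end{equation}
The first term is the correlation already collected. The terms $F_A$ and $F_B$ bound what each party can still learn, and $\cE$ prevents entanglement from being counted twice.

\begin{prop}\label{prop:monotone}
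Suppose that all terms of $\Phi$ are finite. No Gaussian move increases $\Phi$ in either of the following cases.
\begin{enumerate}
\item[(a)] The states conditioned on $XYC$ are pure and Gaussian, $\cE(W)=s_\theta(W_A)$, and $F_A-s_\theta$ and $F_B-s_\theta$ are non-decreasing.
\item[(b)] The conditional states are arbitrary, $\cE(W)$ is one of $0$, $M(W_A)-M(W)$ and $M(W_B)-M(W)$, and $F_A-M$ and $F_B-M$ are non-decreasing.
\end{enumerate}
\end{prop}

\begin{proof}
Both cases are symmetric under exchange of the parties, so let Alice move. Moves (i)--(iii) change no term. Move (v) leaves $U_A$ and $W$ unchanged and does not increase $I(X:Y|C)$. It splits Bob's conditional state into an ensemble, so $\E F_B(U_B)$ does not increase, by (F3) and Lemma~\ref{lem:concave}.

Consider move (iv). It does not affect $U_B$, and it raises $I(X:Y|C)$ by $I(x:Y|XC)$. Fix the values of $X$ and $C$, so that expectations run over $Y$ and $x$, and write $U=U_A$. Let $\eta$ denote $h(x)-\frac12\log(\pi e)$ evaluated on the state conditioned on $XYC$. The upper bound in~\eqref{uncertainty}, applied to the state conditioned on $XC$, gives
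\begin{equation}
I(x:Y)\leq\tfrac12\log U_{xx}-\E\eta .
\label{gain}
\end{equation}
Put $\theta=0$ in case (b), and let $\ell=\int_0^1\ell_{\min\{t,\theta\}}\,dt$. Then
\begin{equation}
\begin{aligned}
\E F_A(U^{\rm new})\leqt{1}F_A(U')&\leqt{2}F_A(U)-s_\theta(U)+s_\theta(U')\\
&\eqt{3}F_A(U)-\tfrac12\log U_{xx}-\ell(U)\ \leqt{4}\ F_A(U)-\tfrac12\log U_{xx}-\E\ell(W_A).
\end{aligned}
\label{cost}
\end{equation}
Step~1 uses~\eqref{regression} and Lemma~\ref{lem:concave}. Step~2 is Lemma~\ref{lem:homodyne}(ii) with $\Delta=F_A-s_\theta$. Step~3 is Lemma~\ref{lem:homodyne}(i), and step~4 uses~\eqref{views} with the concavity and monotonicity of $\ell$. The expectations are finite by~\eqref{views} and~\eqref{uncertainty}, because $\ell(W_A)\geq-\frac12\log W_{xx}$ by Lemma~\ref{lem:homodyne}.

Adding~\eqref{gain} and~\eqref{cost}, we see that it suffices to prove, for each value of $XYC$, that
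\begin{equation}
\cE(W)-\E_x\,\cE(W^{\rm new})\leq\eta+\ell(W_A).
\label{star}
\end{equation}
In case (a) we have $W^{\rm new}=W'$ and $\eta=\frac12\log W_{xx}$, so~\eqref{star} is an equality by Lemma~\ref{lem:homodyne}(i).

In case (b), \eqref{uncertainty} gives $\eta\geq-\ell_0(W)$. Each of the three functions $\cE$ is convex and non-increasing in $W$, because $M(W)-M(W_A)$ is half the log-determinant of a Schur complement, and likewise for $B$. By~\eqref{regression} it is thus enough to show that
\begin{equation}
\cE(W)-\cE(W')\leq\ell_0(W_A)-\ell_0(W).
\label{star2}
\end{equation}
For $\cE=0$ this holds because $\ell_0(W)$ is a minimum over a larger set. For $\cE=M(W_A)-M(W)$ it is an equality, by Lemma~\ref{lem:homodyne}(i). For $\cE=M(W_B)-M(W)$, let $W_{x|B}$ be twice the smallest variance of a quadrature $\tilde x=x+c^\intercal r_B$. Factorising the determinant of the block of $W$ on $(x,r_B)$ in two ways gives $M(W_B)-M(W'_B)=\frac12\log(W_{xx}/W_{x|B})$. The left-hand side of~\eqref{star2} is therefore $-\frac12\log W_{x|B}-\ell_0(W)$. The quadrature $\tilde p$ that attains $\ell_0(W_A)$ acts on $A$ only, so $[\tilde x,\tilde p]=i$. Heisenberg's inequality now gives $\frac12\log W_{x|B}+\ell_0(W_A)\geq0$, which proves~\eqref{star2}.
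\end{proof}

\section{Bounds to key distillation with few non-Gaussian modes}\label{sec:main}

The upper bounds on $K_{f_A,f_B}$ in this section all come from one inequality.

\begin{prop}\label{prop:master}
Let $\theta\in[0,1)$, and let $F_A,F_B$ be admissible functions such that $F_A-s_\theta$ and $F_B-s_\theta$ are non-decreasing. Suppose that $s-F_A\leq\mu_A$ and $s-F_B\leq\mu_B$ on $[1,\infty)$. Then, for every QCM $V$ and every pure QCM $\gamma\leq V$,
\begin{equation}
K_{f_A,f_B}(V)\leq F_A(\gamma_A)+F_B(\gamma_A)-s_\theta(\gamma_A)+\mu_Af_A+\mu_Bf_B .
\label{master}
\end{equation}
\end{prop}

\begin{proof}
After the reduction that leads to~\eqref{fano}, we are in case (a) of Proposition~\ref{prop:monotone}. By (F2), the initial value of $\Phi$ is $n[F_A(\gamma_A)+F_B(\gamma_A)-s_\theta(\gamma_A)]$. This also bounds $\Phi$ at the end of the first stage.

At that time, let $\psi$ be the pure state conditioned on $XYC$. Let $\tau_A$ and $\tau_B$ be the local states conditioned on $XC$ and on $YC$. For fixed $XYC$, the second stage is a measurement $\cM$ implemented by local operations and classical communication (LOCC). Its outcome is $SS'C'$, where $C'$ is the new part of the transcript.

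Let $P$ be the law of $XYCSS'C'$. Let $Q$ be the law obtained by drawing $X$ and $Y$ independently given $C$, with the same marginals as in $P$, and running the second stage on $\tau_A\otimes\tau_B$. Then
\begin{equation}
\begin{aligned}
I(S:S'|CC')&\leqt{1}D(P\|Q)\eqt{2}I(X:Y|C)+\E\,D\big(\cM(\psi)\,\big\|\,\cM(\tau_A\otimes\tau_B)\big)\\
&\leqt{3}I(X:Y|C)+\E\big[S_1(\tau_A)+S_1(\tau_B)-s(W_A)\big]\\
&\leqt{4}\Phi+n(\mu_Af_A+\mu_Bf_B).
\end{aligned}
\end{equation}
For step~1, note that under $Q$ the two laboratories are in a product state given $C$, so $S$ and $S'$ are independent given $CC'$. The relative entropy to any such law is at least the conditional mutual information. Step~2 is the chain rule. Step~3 uses Lemma~\ref{lem:locc} of Appendix~\ref{app:locc}, together with $\E[\psi_A|XC]=\tau_A$ and $\E[\psi_B|YC]=\tau_B$. In step~4 we used $s\geq s_\theta$ and $S_1(\tau_A)\leq s(U_A)\leq F_A(U_A)+\mu_Af_An$, with the analogous bound for Bob. The claim follows from~\eqref{fano}.
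\end{proof}

\subsection{Arbitrary Gaussian states}

\begin{thm}\label{thm:universal}
For every QCM $V$ and all $f_A,f_B\geq0$,
\begin{equation}
K_{f_A,f_B}(V)\leq\reof(V)+(f_A+f_B)\log\frac e2 .
\end{equation}
The statement is false with any smaller constant in place of $\log(e/2)$.
\end{thm}

\begin{proof}
Apply~\eqref{master} with $\theta=0$, $F_A=F_B=M$ and $\mu_A=\mu_B=\log(e/2)$, as allowed by~\eqref{gap}, and minimise over $\gamma$. For optimality take a two-mode squeezed vacuum. By Theorem~\ref{thm:exact} below, $K_{0,1}-\reof=s(\nu)-\log\nu$, which tends to $\log(e/2)$ as $\nu\to\infty$.
\end{proof}

\subsection{Pure states: the exact trade-off}

\begin{thm}\label{thm:exact}
For every pure QCM $\gamma$ and every $f\geq0$,
\begin{equation}
K_{0,f}(\gamma)=K^\to_f(\gamma)=k_f(\gamma).
\label{exact}
\end{equation}
When both parties have a budget,
\begin{equation}
k_{f_A+f_B}(\gamma)\leq K_{f_A,f_B}(\gamma)\leq k_{f_A}(\gamma)+k_{f_B}(\gamma)-M(\gamma_A).
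\label{twosided}
\end{equation}
The upper bound in~\eqref{twosided} also holds for $K_{f_A,f_B}(V)$ whenever $V\geq\gamma$.
\end{thm}

The optimal rate in~\eqref{exact} is attained by a Gaussian Alice who sends a single message. It is not improved by two-way communication if Alice stays Gaussian, nor by an unrestricted Alice if communication stays one-way.

\begin{proof}
\emph{Converse.} In the variables $(1-f)a$, $fb$ and $f$, the objective of~\eqref{k} is a sum of perspectives of concave functions, and the constraints are linear. Hence $k$ is jointly concave. The perspectives extend continuously to $f\in\{0,1\}$ because $\log$ and $s$ grow sublinearly, so $k$ is also continuous in $f\in[0,1]$. For $\mu\geq0$ define
\begin{equation}
F^\mu(\nu)=\max_{0\leq f\leq1}\,[k(\nu,f)-\mu f].
\end{equation}
This function is concave and vanishes at $1$. Taking $f=1$ gives $s-F^\mu\leq\mu$. Multiplying $a$ and $b$ by $c\geq1$, and recalling that $s-M$ is increasing, gives $k(c\nu,f)\geq k(\nu,f)+\log c$. Thus $F^\mu-M$ is non-decreasing and $F^\mu$ is admissible.

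The function $f\mapsto k_f(\gamma)$ is concave, continuous and non-decreasing, and $F^\mu(\gamma_A)=\sup_{f\geq0}[k_f(\gamma)-\mu f]$. By Legendre duality,
\begin{equation}
\inf_{\mu\geq0}\,[F^\mu(\gamma_A)+\mu f]=k_f(\gamma).
\label{dual}
\end{equation}
Apply~\eqref{master} with $\theta=0$, $F_A=F^{\mu_A}$ and $F_B=F^{\mu_B}$, and minimise over $\mu_A$ and $\mu_B$. This proves the upper bound in~\eqref{twosided}, for all $V\geq\gamma$. For $f_A=0$ it reads $K_{0,f}\leq k_f$.

For $K^\to_f$, use case (b) of Proposition~\ref{prop:monotone} with $\cE=0$ and $F_A=F_B=F^\mu$. Just after her message Alice has no modes and Bob has no record, so $\Phi\leq nF^\mu(\gamma_B)$ by Lemma~\ref{lem:concave}. Bob's Gaussian moves do not increase $\Phi$. By Holevo's bound and (F1), his last measurement raises $I(X:Y|C)$ by at most $\E s(U_B)\leq\E F^\mu(U_B)+\mu fn$. Now~\eqref{fano} and~\eqref{dual} give $K^\to_f\leq k_f$.

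\emph{Achievability.} By (F2) it suffices to attain $k(\nu,f)$ on a two-mode squeezed vacuum with $\nu>1$. Let $a,b$ be optimal in~\eqref{k}. For $f=1$ we take $a=1$, and for $f=0$ we have $a=\nu$ and $b$ plays no role. On each copy Alice makes the Gaussian measurement with seed $\diag(u,1/u)$, where $u=(\nu-a)/(a\nu-1)$ and $u=0$ means homodyne detection. Bob's mode is left in the state $\rho[\Gamma,z]$, where $z$ is known to Alice and is normally distributed with mean zero and covariance $\Sigma$. A direct computation gives
\begin{equation}
\Gamma=\diag(1/a,\,a),\qquad\Sigma=\tfrac12\diag(\nu-1/a,\,\nu-a).
\end{equation}
The constraint in~\eqref{k} implies that $\Sigma=(1-f)\Sigma_1+f\Sigma_2$, with
\begin{equation}
\Sigma_1=\tfrac12\diag(a-1/a,\,0),\qquad\Sigma_2=\tfrac12\diag(b-1/a,\,b-a).
\end{equation}
Fix $\delta>0$, and let $n_1=\lfloor(1-\delta)(1-f)n\rfloor$ and $n_2=\lfloor(1-\delta)fn\rfloor$. Choose two codes whose codewords are products of states $\rho[\Gamma,z_i]$.
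\begin{itemize}
\item The first has length $n_1$, obeys $\sum_iz_iz_i^\intercal\leq n_1\Sigma_1$, and is decoded by homodyne detection. The signal-to-noise ratio is $a^2-1$, so Shannon's theorem allows any rate below $\log a$.
\item The second has length $n_2$, obeys $\sum_iz_iz_i^\intercal\leq n_2\Sigma_2$, and is decoded by a collective measurement. Since $\Gamma$ is pure and $\Gamma+2\Sigma_2=b\id$, Lemma~\ref{lem:code} of Appendix~\ref{app:rsp} allows any rate below $s(b)$.
\end{itemize}
Alice draws a uniformly random pair of messages. The concatenated codeword, padded with zeros, obeys $\sum_iz_iz_i^\intercal\leq(1-\delta)n\Sigma$. By Lemma~\ref{lem:rsp} of Appendix~\ref{app:rsp}, one announcement and a passive Gaussian unitary put Bob's modes exactly in the corresponding state, except with vanishing probability. The announcement is independent of the messages, and Eve has nothing else because the source is pure. Bob decodes, using a non-Gaussian measurement on only $n_2\leq fn$ modes, and the messages are the key. Letting $\delta\to0$ proves~\eqref{exact}.

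For the lower bound in~\eqref{twosided}, run this protocol with budget $f_A+f_B$ on a fraction $f_B/(f_A+f_B)$ of the copies. On the other copies run it with the roles of the parties exchanged.
\end{proof}

The two bounds in~\eqref{twosided} agree to first order in the budgets. For a two-mode squeezed vacuum with $\nu>1$, insert~\eqref{optimiser} and use $s(\coth\beta)=\beta\coth\beta\,\log e-\log(2\sinh\beta)$. This gives
\begin{equation}
K_{f_A,f_B}=\log\nu+(f_A+f_B)\log\frac{e}{2\nu\sinh(1/\nu)}+o(f_A+f_B).
\label{slope}
\end{equation}
The coefficient increases from $-\log(1-e^{-2})\approx0.21$ as $\nu\to1$ to $\log(e/2)\approx0.44$ as $\nu\to\infty$. So the first non-Gaussian modes are worth at least $0.2$ bits each, however weak the squeezing.

\subsection{Reaching the von Neumann rate}

\begin{thm}\label{thm:threshold}
Let $\gamma$ be a pure QCM with $d$ entangled pairs of modes. Then $K_{f_A,f_B}(\gamma)=s(\gamma_A)$ if $f_A+f_B\geq d$, and $K_{f_A,f_B}(\gamma)<s(\gamma_A)$ otherwise.
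\end{thm}

\begin{proof}
Apply~\eqref{master} with $F_A=F_B=s_\theta$ and $\mu_A=\mu_B=\mu_\theta$. By~\eqref{gap},
\begin{equation}
K_{f_A,f_B}(\gamma)\leq s(\gamma_A)-(d-f_A-f_B)\,\mu_\theta+\frac{1-\theta}{2}\sum_{j=1}^d\log\frac{\nu_j^2-\theta^2}{\nu_j^2-1}.
\end{equation}
As $\theta\to1$, the last term is $O((1-\theta)^2)$, while $\mu_\theta=\frac12(1-\theta)\log e+O((1-\theta)^2)$. Hence $K_{f_A,f_B}(\gamma)\leq s(\gamma_A)$ always, with strict inequality if $f_A+f_B<d$. For $f_A+f_B\geq d$, the lower bound in~\eqref{twosided} equals $s(\gamma_A)$.
\end{proof}

For pure states, two-way communication brings no advantage when both parties are Gaussian, or when both are unrestricted. In between it does. With $f_A=f_B=1/2$ a two-mode squeezed vacuum yields $s(\nu)$, whereas one-way protocols yield only $k(\nu,1/2)<s(\nu)$.

\section{Non-Gaussian operations at arbitrary times}\label{sec:interleaved}

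Definition~\ref{def:terminal} does not let a non-Gaussian device feed anything back into the Gaussian stage. We now remove this restriction, at the price of keeping track of energy.

A \emph{general move} is an arbitrary quantum instrument. It consumes a set $G$ of the acting party's modes, and produces a set $G'$ of new modes together with a classical outcome, which is added to that party's record. Either set may be empty. The instrument and the two sets are chosen as functions of the party's record and of $C$.

\begin{Def}
$K^{\rm int}_{f,\varepsilon}(V)$ is the supremum of the rates achievable from the Gaussian state with QCM $V$ by Gaussian and general moves in any order, with the keys computed from the final records and the transcript. Summed over all general moves, the expected number of modes in $G$ and $G'$ must be at most $fn$, and their expected number of photons at most $\varepsilon n$.
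\end{Def}

\begin{thm}\label{thm:interleaved}
(i) Let $\rho_{AB}$ be any state, Gaussian or not, with finite QCM $V$. Every key rate $R$ achievable from it by Gaussian moves alone obeys
\begin{equation}
R\leq\min\{M(V_A),M(V_B)\}+M(V).
\end{equation}
(ii) For every QCM $V$ and all $f,\varepsilon>0$,
\begin{equation}
K^{\rm int}_{f,\varepsilon}(V)\leq\reof(V)+4f\,g(\varepsilon/f).
\label{int}
\end{equation}
\end{thm}

Since $f g(\varepsilon/f)\to0$ as $f\to0$, general moves on $o(n)$ modes with $O(n)$ photons in total cannot raise the rate above $\reof$.

\begin{proof}
We use case (b) of Proposition~\ref{prop:monotone}, with $F_A=F_B=M$ and $\cE=M(W_A)-M(W)$. We may assume that all leftover modes are homodyned at the end. The final value of $\Phi$ is then $I(X:Y|C)\geq I(S:S'|C)$.

In (i) the initial value of $\Phi$ is $n[M(V_B)+M(V)]$. The claim follows from~\eqref{fano} and from exchanging the parties.

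In (ii), after the reduction to a pure $\gamma\leq V$, the initial value is $nM(\gamma_A)$. It remains to bound the effect of a general move. Let $U_G$ and $U_{G'}$ be the QCMs of $G$ before the move and of $G'$ after it, conditioned on $C$ and on the acting party's record at that time. We update $\Phi$ in three steps.
\begin{enumerate}
\item Delete $G$ from all QCMs. At most three log-determinants change. By (F4), each changes by at most $M(U_G)$ or $M(W_G)$, and $\E M(W_G)\leq\E M(U_G)$ by~\eqref{views} and Lemma~\ref{lem:concave}. So $\Phi$ grows by at most $3\,\E M(U_G)$.
\item Add the outcome to the record, still ignoring $G'$. By Holevo's bound and (F1), $I(X:Y|C)$ grows by at most $\E s(U_G)$. The states of the untouched modes are split into ensembles. The other terms of $\Phi$ therefore do not grow, by (F3) and the concavity and monotonicity of $M$ and $-\cE$.
\item Insert $G'$ in the QCMs. As in the first step, $\Phi$ grows by at most $3\,\E M(U_{G'})$.
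\end{enumerate}
Since $M\leq s$, the total increase is at most $4\,\E[s(U_G)+s(U_{G'})]$. A state of $m$ modes with mean photon number $N$ has entropy at most $m\,g(N/m)$. This function of $(m,N)$ is concave, homogeneous and non-decreasing in each argument. The increases from all general moves thus add up to at most $4nf g(\varepsilon/f)$. Using~\eqref{fano} and minimising over $\gamma$ proves~\eqref{int}.
\end{proof}

The constant $4$ cannot be replaced by a number below $1$. To see this, take a two-mode squeezed vacuum with $\nu=1+2N$. The protocol of Theorem~\ref{thm:exact} with $f=1$ has $\varepsilon=N$, and it exceeds $\reof$ by $g(N)-\log(1+2N)$. This is asymptotic to $g(N)$ as $N\to0$.

\section{Applications and examples}\label{sec:examples}

\subsection{Weakly squeezed pure states}

Consider a two-mode squeezed vacuum with $N$ photons per mode, so that $\nu=1+2N$. By~\eqref{exact} and~\eqref{optimiser},
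\begin{equation}
K_{0,f}=f\,g(N/f)\qquad\text{for }(e^2-1)N\leq f\leq1 .
\end{equation}
In this regime Alice heterodynes, and her message lets Bob move all the photons into $fn$ modes. For $N=0.01$, the Gaussian rate is $0.0286$ bits and the unrestricted rate is $0.0809$ bits. A budget $f=0.1$ gives $0.0483$ bits, against $0.0338$ for time sharing. With $f=1/\log(1/N)$, we get $K_{0,f}/g(N)\to1$ as $N\to0$. A vanishing fraction of the modes thus recovers almost all of the key, although by Theorem~\ref{thm:threshold} never all of it.

\subsection{Secret key from lossy two-mode squeezed states}

Now send Alice's half of this state through a pure loss channel of transmissivity $\lambda\in(0,1]$, and call the resulting QCM $V_{\lambda,N}$. This is the family studied in Ref.~\cite[Section~VI~A]{LMA}. Its unrestricted key is $g(N)-g((1-\lambda)N)$~\cite{Pirandola}, which grows like $\log(1/N)$ bits per received photon as $N\to0$. We determine the key per received photon when Bob has $\phi$ non-Gaussian modes per received photon.

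\begin{prop}
For fixed $\lambda\in(0,1]$ and $\phi>0$,
\begin{equation}
\lim_{N\to0}\frac{K_{0,\phi\lambda N}(V_{\lambda,N})}{\lambda N}=\kappa(\phi):=
\begin{cases}2\log e-\phi\log(1-e^{-2}),&\phi\leq e^2-1,\\ \phi\,g(1/\phi),&\phi\geq e^2-1.\end{cases}
\end{equation}
\end{prop}

\begin{proof}
Put $f=\phi\lambda N$. Elementary calculus gives
\begin{equation}
\kappa(\phi)=\max_{0\leq\vartheta\leq1}\big[2(1-\vartheta)\log e+\phi\,g(\vartheta/\phi)\big],
\label{kappa}
\end{equation}
with the maximum at $\vartheta=\min\{1,\phi/(e^2-1)\}$.

Heterodyning the environment of the channel leaves a displaced two-mode squeezed vacuum with QCM $\gamma\leq V_{\lambda,N}$. It has $N'=\lambda N/(1+(1-\lambda)N)\leq\lambda N$ photons per mode. Theorem~\ref{thm:exact} gives $K_{0,f}(V_{\lambda,N})\leq k(1+2N',f)$. In~\eqref{k}, write $f(b-1)=2\vartheta N'$ and use $\log a\leq(a-1)\log e$. Comparing with~\eqref{kappa} yields $K_{0,f}(V_{\lambda,N})\leq\lambda N\kappa(\phi)$.

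For the lower bound, take the optimal $\vartheta$. Alice heterodynes $\vartheta n$ copies and homodynes the others. Bob's conditional QCMs in the two groups are
\begin{equation}
\Gamma_{\rm het}=(1+2N_c)\id\ \ \text{with}\ \ N_c=\frac{(1-\lambda)N}{1+\lambda N},\qquad
\Gamma_{\rm hom}=\diag\Big(\frac{1+2(1-\lambda)N}{1+2\lambda N},\,1+2N\Big).
\end{equation}
Apply Lemma~\ref{lem:rsp} to each group. In the first, $\Sigma=(N-N_c)\id\geq\lambda N\id$. This suffices for a code on $(1-\delta)fn$ modes with power $(\vartheta/\phi)\id$. As $\delta\to0$, Lemma~\ref{lem:code} gives a rate per copy of the source equal to
\begin{equation}
f\,[g(N_c+\vartheta/\phi)-g(N_c)]=\lambda N\phi\,g(\vartheta/\phi)+o(N).
\end{equation}
In the second group Bob homodynes as well. Shannon's theorem gives
\begin{equation}
\frac{1-\vartheta}{2}\log\frac{(1+2N)(1+2\lambda N)}{1+2(1-\lambda)N}=2(1-\vartheta)\lambda N\log e+O(N^2).
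\end{equation}
Bob can thus decode a uniform message $L$ of rate $\lambda N\kappa(\phi)-o(N)$.

The transcript $C$ is independent of $L$, so $I(L:CE)\leq I(LC:E)$, where $E$ is Eve's system. By data processing, this is at most the Holevo information between Alice's outcomes and $E$. Given an outcome, $BE$ is pure, so each copy contributes $g((1-\lambda)N)-s(\Gamma)$. Both QCMs $\Gamma$ have symplectic eigenvalue $1+2(1-\lambda)N+O(N^2)$. The contribution is therefore at most $g(O(N^2))=o(N)$. Finally, repeat the block many times and apply the Devetak--Winter protocol~\cite{DW,FAR} to $L$ and to Bob's estimate $\hat L$. It is classical, and gives $I(L:\hat L)-I(L:CE)$ key bits per block.
\end{proof}

The yield rises from $\kappa(0^+)\approx2.89$ to $\kappa(100)\approx8.09$ bits per received photon. For large $\phi$, each further bit per photon requires doubling the number of non-Gaussian modes.

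\section{Conclusions}\label{sec:end}

We have measured the gap between Gaussian and general key distillation in units of non-Gaussian modes. When the non-Gaussian processing comes last, a mode is worth at most $\log_2(e/2)$ bits above $\reof$ for every Gaussian state. For pure states with one non-Gaussian party, the rate is exactly $k_f$, which joins the R\'enyi-$2$ and the von Neumann entropy of entanglement. The optimal protocol concentrates secret correlations on a few modes, although Gaussian operations cannot do the same for entanglement.

Some questions remain open. For pure states with $f_A,f_B>0$ and $f_A+f_B<d$, we do not know the exact rate; the bounds~\eqref{twosided} fix it only to first order in the budgets. For mixed states, we have matched the upper bound only in the weak-squeezing limit of Section~\ref{sec:examples}. We also do not know whether the dependence on energy in~\eqref{int} is necessary, that is, whether a few non-Gaussian ancillae of enormous energy can raise the rate.

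\appendix

\section{Properties of symplectic eigenvalues}\label{app:matrix}

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
The sum of the $j$ smallest symplectic eigenvalues of $V$ equals the minimum of $\frac12\Tr T^\intercal VT$ over real $2m\times2j$ matrices $T$ with $T^\intercal\Omega_mT=\Omega_j$~\cite{Hiroshima,BJ}. It is therefore concave and monotone in $V$. Order the symplectic eigenvalues increasingly, and put $y_i=\E\,\nu_i(V_\omega)$. Then $\sum_{i\leq j}\nu_i(V)\geq\sum_{i\leq j}y_i$ for all $j$. For concave non-decreasing $F$, this weak majorisation implies $\sum_iF(\nu_i(V))\geq\sum_iF(y_i)$~\cite{MO}. Jensen's inequality gives $F(y_i)\geq\E F(\nu_i(V_\omega))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:homodyne}]
For $t\geq0$ let $V_t=V+it\Omega$, and let $\widetilde V_t$ be obtained by deleting the row and the column of $p$. The quadrature $x$ commutes with $q$. Hence the Schur complement of the entry $V_{xx}$ in $\widetilde V_t$ is $V'_t=V'+it\Omega'$, where $\Omega'$ is the symplectic form of the other modes. Taking $t=1$ shows that $V'$ is a QCM. By Williamson's theorem, $V_t$ is congruent, through a matrix of determinant one, to a matrix with eigenvalues $\nu_j(V)\pm t$.

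(i) For $t<1$ we have $V_t>0$ and $M_t(V)=\frac12\log[\det V_t/(1-t^2)^m]$. Moreover,
\begin{equation}
\det V_t=V_{xx}\,\det V'_t\ \frac{\det V_t}{\det\widetilde V_t},\qquad\frac{\det V_t}{\det\widetilde V_t}=\min_{v_p=1}v^\dag V_tv .
\end{equation}
This proves the identity. A minimum of monotone affine functions of $V$ is concave and monotone, and so is its logarithm.

(ii) The matrix $V_t$ has $m+\#\{j:\nu_j(V)>t\}$ positive eigenvalues. By additivity of inertia, $\widetilde V_t$ has $1+(m-1)+\#\{j:\nu_j(V')>t\}$ of them. A principal submatrix cannot have more positive eigenvalues than the full matrix. Since $t$ is arbitrary, the $j$th largest symplectic eigenvalue of $V'$ is at most that of $V$. The claim follows because $\Delta$ is non-decreasing and non-negative.
\end{proof}

\section{Local measurements on a pure state}\label{app:locc}

The following bound uses a partial transpose argument of the kind introduced by Rains~\cite{Rains}.

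\begin{lemma}\label{lem:locc}
For every pure state $\psi_{AB}$ with $S_1(\psi_A)<\infty$, all states $\tau_A,\tau_B$, and every LOCC measurement $\cM$,
\begin{equation}
D\big(\cM(\psi)\,\big\|\,\cM(\tau_A\otimes\tau_B)\big)\leq c_A+c_B-S_1(\psi_A),
\end{equation}
where $c_A=-\Tr\psi_A\log\tau_A$ and $c_B=-\Tr\psi_B\log\tau_B$.
\end{lemma}

\begin{proof}
We may assume that $c_A$ and $c_B$ are finite. Put $\sigma=S_1(\psi_A)$ and fix $\delta>0$. Let $P_A$ project onto the eigenvalues of $\tau_A^{\otimes n}$ that are at least $2^{-n(c_A+\delta)}$, and define $P_B$ likewise. Let $\Pi$ project onto the eigenvalues of $\psi_A^{\otimes n}$ that are at most $2^{-n(\sigma-\delta)}$. By the law of large numbers, the vector $|\varphi\rangle=(P_A\Pi\otimes P_B)|\psi\rangle^{\otimes n}$ has vanishing distance from $|\psi\rangle^{\otimes n}$.

The squared Schmidt coefficients of $|\varphi\rangle$ are at most $2^{-n(\sigma-\delta)}$. The largest of them is the operator norm of the partial transpose of $\varphi=|\varphi\rangle\langle\varphi|$. Therefore
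\begin{equation}
\varphi^{T_B}\leq2^{-n(\sigma-\delta)}P_A\otimes P_B^{T}\leq2^{n(c_A+c_B-\sigma+3\delta)}(\tau_A\otimes\tau_B^{T})^{\otimes n}.
\label{pt}
\end{equation}
Let $R$ be any number below the relative entropy in the statement. Apply $\cM$ to each copy and use the classical Stein lemma. This gives LOCC tests $0\leq T_n\leq\id$ with $\Tr T_n\psi^{\otimes n}\to1$ and $\Tr T_n(\tau_A\otimes\tau_B)^{\otimes n}\leq2^{-nR}$ for large $n$. LOCC tests have positive partial transpose, so~\eqref{pt} gives $\Tr T_n\varphi\leq2^{n(c_A+c_B-\sigma+3\delta-R)}$. The left-hand side tends to $1$, and hence $R\leq c_A+c_B-\sigma+3\delta$.
\end{proof}

\section{Remote preparation of codewords}\label{app:rsp}

\begin{lemma}\label{lem:rsp}
Suppose that Bob's $n$ modes are in the states $\rho[\Gamma,\zeta_i]$, where the $\zeta_i\in\mathbb R^2$ are known to Alice and are independent centred normal vectors with covariance $\Sigma$. Fix $\delta>0$. Let Alice hold an independent message $L$, which determines vectors $z_1,\dots,z_{n-2}$ with $\sum_iz_iz_i^\intercal\leq(1-\delta)n\Sigma$. Then she can make an announcement, independent of $L$, after which a passive Gaussian unitary puts Bob's first $n-2$ modes in the state $\bigotimes_i\rho[\Gamma,z_i]$. The procedure aborts with a probability that tends to $0$ as $n\to\infty$.
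\end{lemma}

\begin{proof}
Let $J$ be the $n\times2$ matrix with rows $\zeta_i^\intercal$, and put $\Lambda=J^\intercal J$. Alice aborts unless $\Lambda\geq(1-\delta)n\Sigma$. This event does not involve $L$. Its probability tends to $1$, by the law of large numbers on the support of $\Sigma$.

Let $T$ be the $n\times2$ matrix whose rows are $z_1^\intercal,\dots,z_{n-2}^\intercal$, followed by the two rows of $(\Lambda-\sum_iz_iz_i^\intercal)^{1/2}$. Then $T^\intercal T=\Lambda$, so $T$ and $J$ lie in the same orbit of the orthogonal group $\mathrm O(n)$. Alice announces a matrix $O$ drawn uniformly from those with $OJ=T$. Bob applies $O$ both to his $x$ quadratures and to his $p$ quadratures. This passive unitary preserves the QCM $\Gamma\otimes\id_n$ and turns the matrix of means into $T$.

The law of $J$ is invariant under $\mathrm O(n)$. Given $L$ and $\Lambda$, the matrix $J$ is therefore uniform on the orbit of $T$. It follows that $(O,J)$ has the law of $(O_1,O_1^\intercal T)$, with $O_1$ Haar distributed. So $O$ is Haar distributed whatever the value of $L$.
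\end{proof}

The last lemma is a standard form of the classical--quantum coding theorem~\cite{HSW}.

\begin{lemma}\label{lem:code}
Let $\Gamma$ be a single-mode QCM and $\Sigma>0$. For every rate below $s(\Gamma+2\Sigma)-s(\Gamma)$, there are codes with vanishing average error whose codewords $\bigotimes_{i=1}^n\rho[\Gamma,z_i]$ all obey $\sum_iz_iz_i^\intercal\leq n\Sigma$.
\end{lemma}

\begin{proof}
The stated rate is the Holevo information of the normal ensemble with covariance $\Sigma$. Holevo information is lower semicontinuous. At an arbitrarily small loss, we may thus replace the ensemble by a finite one with second moments strictly below $\Sigma$, and truncate the output to finite dimension. The coding theorem attains the resulting rate with typical codewords, and these obey the constraint for large $n$.
\end{proof}

\end{document}
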